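\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,enumerate,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbb H}
\newcommand{\SM}{\mathbb S_M}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\bW}{\mathbf W}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\let\hat\widehat

\title{Beyond Finitely Many Means:\\ On the Exact Scope of the Distributional CLT under Random Shift}
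\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random distribution shift models describe the gap between two populations as the sum of many small reweightings of the sample space. Inference in these models rests on a distributional central limit theorem (CLT), which Jin, Egami and Rothenh\"ausler use to explain why covariate shift predicts conditional shift. That theorem and its later versions treat finitely many means, assume i.i.d.\ weights of finite variance, fix the relative order of sampling and distributional uncertainty, and give no rate.

We determine exactly when the theorem holds, for arbitrary exchangeable weights and arbitrary diverging sample sizes. It holds for all square-integrable functions if and only if no single cell dominates the shift. It holds uniformly over every Donsker class if and only if, in addition, a Lorentz norm of the standardized shift is bounded in probability. For i.i.d.\ weights in the original regime, the uniform theorem is equivalent to $\int_0^\infty\sqrt{\PP(W>t)}\,dt<\infty$, so finite variance is not enough. We also give an approximation that remains valid when the CLT fails, and a Berry--Esseen bound of optimal order. As an application, covariate shift calibrates simultaneous prediction bands, and the first condition is necessary for this calibration to be valid.
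\end{abstract}

\section{Introduction}

An effect measured at one site often differs from the effect at another, even after adjustment for observed covariates. To report honest uncertainty for a new site, a researcher needs a model of what adjustment leaves behind. The random distribution shift model of \citet{JR22} supplies one. The sample space is cut into $M$ cells of equal mass under the source distribution $P$, and the target distribution $Q$ multiplies these masses by random weights.

\citet{JER} use this model to account for a pattern in two large replication projects: after standardization, the observed covariate shift tends to bound the unobserved conditional shift. Their main theorem reads as follows. Let the weights be i.i.d.\ copies of a variable $W$ that is bounded away from zero and has finite variance, and let the sample sizes $n_P,n_Q$ be asymptotically proportional to $M$. Then, for a fixed square-integrable function $\psi$ of the treatment $T$, the covariates $X$ and the hidden modifiers $U$,
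\begin{equation}\label{eq:old}
\frac{\hat\EE_Q[\psi]-\hat\EE_P[\psi]}{\big\{(n_P^{-1}+n_Q^{-1})\Var_P(\psi)+\delta_M^2\Var_P(\EE_P[\psi\mid X,U])\big\}^{1/2}}\ \stackrel d\to\ \cN(0,1),
\end{equation}
where $\delta_M^2=\Var(W)/(M\EE[W]^2)$.\footnote{The statement in the December 2024 version has $\EE[W^2]$ in the numerator. Its proof uses $\Var(W)$, which is the correct value.}

Several questions remain. The weights and the number of cells are unobserved, so one would like to know which assumptions on them matter. Effects on a whole outcome distribution, or across a rich family of subgroups, involve infinitely many functions $\psi$. Finally, \eqref{eq:old} says nothing about the size of the approximation error.

\subsection{This work: the exact scope of the distributional CLT}

We assume only that the weights are exchangeable. They may be dependent, vanish on some cells, have no moments, and change their law with $M$. The sample sizes may diverge at any rate. Let $a_m$ be the change in the mass of cell $m$, and let $\tau^2=1/n_P+1/n_Q+\sum_m a_m^2$ measure the total uncertainty.

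Our main result, Theorem~\ref{thm:main}, shows that two features of $a/\tau$ decide the matter. The CLT holds for all finite families of functions if and only if $\max_m|a_m|/\tau\to0$ in probability. It holds over every class on which the ordinary i.i.d.\ CLT holds uniformly, that is, every Donsker class, if and only if the Lorentz norm $\|a/\tau\|_{2,1}$ is also bounded in probability. Corollary~\ref{cor:iid} turns these criteria into sharp tail conditions for i.i.d.\ weights.

We then describe the distribution of sample means when the criteria fail, for any number of sites with correlated shifts (Theorem~\ref{thm:general}). We also bound the error of the Gaussian approximation at finite sample sizes (Theorem~\ref{thm:be}).

Finally, we return to effect generalization. The covariate shift measure calibrates a simultaneous prediction band for a whole class of target estimates. If the first criterion fails, the calibration can fail even for one estimate (Theorem~\ref{thm:band}).

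\subsection{Scope of the paper}

The paper is theoretical. We keep the cells of equal mass and the symmetry between them, which together express that the shift has no preferred direction. Systematic shifts, such as a change of recruitment strategy, are not covered. Our necessity results concern validity for \emph{all} functions or classes. A particular function or class may behave well under weaker conditions.

\subsection{Related work}

\paragraph{Distributional CLTs.}
\citet{JR22} prove the first distributional CLT, with sample size proportional to $M$. They also compute variances under exchangeable weights on a finite space, and derive Student $t$ calibration. \citet{JR24} treat several correlated sites when the shift dominates sampling error. \citet{ZR25,ZR26} give versions for several samples in the proportional regime. \citet{JR26} obtain the joint limit of sample means and perturbed population means, and add a deterministic covariate shift, which we do not consider. All these limit theorems concern finitely many functions and weights that are i.i.d.\ across cells with finite variance. We know of no earlier necessary condition, uniform limit theorem over Donsker classes, or rate of convergence for the two-stage model.

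\paragraph{Weighted empirical processes.}
The Lorentz condition comes from the multiplier CLT; see \citet{GZ84} and \citet[Section 2.9]{VW}. \citet{LT86} show that it cannot be weakened there, and \citet{PW93} give sufficient conditions of this type for the exchangeable bootstrap. We borrow the decomposition of weights into level sets from this literature, and our counterexample is in the spirit of \citet{LT86}. In those works the weights multiply i.i.d.\ observations. Here they multiply fixed cells, from which a sample of unrelated size is then drawn. For grids, the first stage alone is a smoothed partial-sum process, which \citet{AP86} treat under finite variance and an entropy condition.

\paragraph{Permutation statistics.}
The idea of coupling a permutation statistic with a weighted i.i.d.\ sum is due to \citet{Hajek}. Limits with a Gaussian part and a jump part are familiar from \citet{Kall}. Our Berry--Esseen bound builds on that of \citet{CF15} for permuted random arrays.

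\section{The Model and the Methodological Problem}

\subsection{Notation and Setup}

An observation is $D=(T,Z)$ with $Z=(X,U)$, and the outcome is a function of $D$. We write $Pf=\EE_P[f]$ and $\bar f=\EE_P[f\mid Z]$. For every $M\ge2$, the range of $Z$ is partitioned into cells $C_1,\dots,C_M$ of $P$-mass $1/M$. Put
\[
P_m=P(\,\cdot\mid C_m),\qquad f_M=\sum_{m}\ind_{C_m}P_mf .
\]
As in \citet{JER}, we assume that $f_M\to\bar f$ in $L^2(P)$ for every $f\in L^2(P)$.

Let $q=(q_1,\dots,q_M)$ be any exchangeable random probability vector, and set $Q=\sum_mq_mP_m$. This leaves the law of $T$ given $Z$ unchanged. By \emph{i.i.d.\ weights} we mean $q_m=W_m/\sum_jW_j$, where the $W_m$ are i.i.d.\ copies of a fixed, positive, nonconstant variable $W$. Given $q$, we draw independent i.i.d.\ samples of sizes $n_P$ and $n_Q$ from $P$ and $Q$, with empirical measures $\hat P$ and $\hat Q$. Limits are taken as $M\to\infty$, with $n_P,n_Q\to\infty$ at arbitrary rates. Define
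\[
a_m=q_m-\frac1M,\quad \nu=\frac1{n_P}+\frac1{n_Q},\quad \tau^2=\nu+\|a\|_2^2,\quad \lambda_M=\frac{\|a\|_2^2}{\tau^2},\quad \SM=\frac{\hat Q-\hat P}{\tau}.
\]
Thus $\lambda_M$ is the share of the uncertainty that is due to the shift. Let $\cA$ be the $\sigma$-field generated by the unordered entries of $q$.

To avoid questions of measurability, a \emph{class} is a countable set $\cF\subset L^2(P)$ with $\sup_{f\in\cF}|f-Pf|$ finite everywhere. We write $\|\mu\|_\cF=\sup_{f\in\cF}|\mu f|$. Let $\GG_n$ be the empirical process of $n$ i.i.d.\ draws from $P$, and $\GG$ the centered Gaussian process with covariance $\Cov_P(f,g)$. A class is \emph{Donsker} if $\GG_n$ converges weakly in $\ell^\infty(\cF)$ to a tight version of $\GG$. It is a \emph{uniform entropy class} if $\cF^\circ=\{f-Pf:f\in\cF\}$ has an envelope $F\ge1$ in $L^2(P)$ for which
\[
\cJ(x)=\int_0^x\sup_\mu\sqrt{1+\log N\big(t\|F\|_{L^2(\mu)},\cF^\circ,L^2(\mu)\big)}\,dt<\infty .
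\]
Here $N$ denotes the covering number and $\mu$ ranges over finitely supported probability measures. VC-subgraph classes with square-integrable envelopes are examples.

\begin{definition}\label{def:clt}
The \emph{distributional CLT holds over $\cF$} if, along every subsequence on which $\lambda_M$ converges in distribution, $(\lambda_M,\SM)$ converges weakly in $[0,1]\times\ell^\infty(\cF)$ to a tight limit $(\lambda,\HH)$ such that, given $\lambda$, the process $\HH$ is centered Gaussian with covariance
\begin{equation}\label{eq:cov}
(1-\lambda)\Cov_P(f,g)+\lambda\Cov_P(\bar f,\bar g).
\end{equation}
\end{definition}

Subsequences are needed only because we leave the regime free. Under the assumptions of \citet{JER}, $\|a\|_2^2/\delta_M^2\to1$ and $\lambda_M$ tends to a constant in $(0,1)$. Definition~\ref{def:clt} for $\cF=\{\psi\}$, with $\psi$ nonconstant, is then exactly \eqref{eq:old}.

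\subsection{Challenge: Finite Variance Cannot Guarantee Uniformity}

One might hope to transfer uniform limit theorems from $P$ to $Q$ because the two are close. But the density $dQ/dP$ equals $Mq_m$ on $C_m$, and for i.i.d.\ weights it does not tend to one. Fixed functions average this noise away, whereas a large class contains functions that align with it.

This is a real obstruction. The weight distribution with
\begin{equation}\label{eq:bad}
\PP(W>t)=\frac{e^2}{t^2\log^2t},\qquad t\ge e,
\end{equation}
satisfies all the assumptions behind \eqref{eq:old}. Yet the results below show that, for any choice of partitions, there is a uniformly bounded Donsker class on which $\|\SM\|_\cF$ is not even bounded in probability.

\section{The Exact Scope of the Distributional CLT}

\subsection{Measuring the Shape of a Shift}

For a finite vector $w$ with ordered absolute values $|w|_{(1)}\ge|w|_{(2)}\ge\cdots$, the Lorentz norm is
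\begin{equation}\label{eq:lorentz}
\|w\|_{2,1}=\int_0^\infty\sqrt{\#\{j:|w_j|>t\}}\,dt=\sum_{j\ge1}\big(\sqrt j-\sqrt{j-1}\big)|w|_{(j)} .
\end{equation}
We always have $\|w\|_2\le\|w\|_{2,1}$. The ratio is large when entries of many different orders of magnitude contribute comparably to $\|w\|_2$. Our two conditions on the shape of the shift are
\begin{align}
\|a\|_\infty/\tau&\to0\quad\text{in probability},\tag{S1}\label{S1}\\
\|a\|_{2,1}/\tau&=O_\PP(1).\tag{S2}\label{S2}
\end{align}
For example, double the mass of $k$ random cells and delete $k$ others. Then $\|a\|_\infty=1/M$ and $\|a\|_2=\|a\|_{2,1}=\sqrt{2k}/M$. Both conditions hold whenever $k\to\infty$, however slowly.

\subsection{Theoretical Analysis: Necessary and Sufficient Conditions}

\begin{theorem}[Sharp distributional CLT]\label{thm:main}
Fix any partitions, exchangeable weights and sample sizes as above.
\begin{enumerate}[(i)]
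\item The distributional CLT holds over every finite class if and only if \eqref{S1} holds. In that case it holds over every uniform entropy class.
\item $\|\SM\|_\cF=O_\PP(1)$ for every Donsker class $\cF$ if and only if \eqref{S2} holds.
\item The distributional CLT holds over every Donsker class if and only if \eqref{S1} and \eqref{S2} hold.
\end{enumerate}
For each necessity statement it suffices to consider functions of $Z$ bounded by one.
\end{theorem}

The proof couples the target sample with an i.i.d.\ sample from $P$, so that only observations moved by the shift need separate treatment. This gives a maximal inequality whose constants do not depend on $M$, $n_P$ or $n_Q$. All proofs are in Appendix~\ref{app}.

\begin{corollary}[I.i.d.\ weights]\label{cor:iid}
For i.i.d.\ weights, let $\ell(x)=\EE[W^2\ind\{W\le x\}]$ and $I(W)=\int_0^\infty\sqrt{\PP(W>t)}\,dt$.
\begin{enumerate}[(a)]
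\item If $\ell$ is slowly varying, in particular if $\EE W^2<\infty$, then \eqref{S1} holds. If $I(W)<\infty$, then \eqref{S1} and \eqref{S2} hold.
\item If $\nu=O(1/M)$, both implications in (a) are equivalences.
\item If $\PP(W>t)$ is regularly varying with index in $(-2,0)$, then \eqref{S2} holds.
\item If $I(W)<\infty$ and $n_P/M$, $n_Q/M$ have finite positive limits, the distributional CLT holds over a class $\cF$ if and only if $\cF$ is Donsker.
\end{enumerate}
\end{corollary}

The weights in \eqref{eq:bad} have $\EE W^2<\infty$ and $I(W)=\infty$. In the proportional regime they therefore violate \eqref{S2}, which proves the claim made there.

\begin{remark}
Condition \eqref{S2} is not monotone in the tail of the weights. Take $\PP(W>t)=t^{-\beta}$ for $t\ge1$, and $\nu=O(1/M)$. The CLT holds over all finite classes exactly when $\beta\ge2$, and over all Donsker classes exactly when $\beta>2$. But $\|\SM\|_\cF$ is bounded in probability for all Donsker classes exactly when $\beta\neq2$.
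\end{remark}

\subsection{Beyond Gaussian Limits}

The next result imposes no shape condition, and we state it for a fixed number $K$ of sites. Let $Q_k=\sum_mq^{(k)}_mP_m$, where the $M$ rows $(q_m^{(1)},\dots,q_m^{(K)})$ are exchangeable. Let $\hat Q_k$ come from conditionally independent samples of sizes $n_k\to\infty$. Put $\tau^2=\sum_k(1/n_k+\|a^{(k)}\|_2^2)$, and let $\cA$ be generated by the unordered rows. The earlier setting is the case $K=2$ with $a^{(1)}=0$.

\begin{theorem}[Approximation for arbitrary weights]\label{thm:general}
Let $\psi$ be a vector of functions in $L^2(P)$. Let $\GG^{(k)}$ be copies of $\GG$ and let $Z_m$ be draws of $Z$ under $P$, all independent of each other and of the weights. The bounded Lipschitz distance between the conditional laws, given $\cA$, of
\[
\frac1\tau\Big((\hat Q_k-Q_k)\psi,\ (Q_k-P)\psi\Big)_{k\le K}
\quad\text{and}\quad
\frac1\tau\Big(\frac{\GG^{(k)}\psi}{\sqrt{n_k}},\ \sum_{m=1}^Ma_m^{(k)}\bar\psi(Z_m)\Big)_{k\le K}
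\]
is at most a deterministic $\epsilon_M\to0$ that does not depend on the weights.
\end{theorem}

A dominant cell thus contributes a multiple of one draw of $\bar\psi$. For i.i.d.\ weight vectors of finite variance, Lindeberg's theorem applied to the sums on the right gives the Gaussian limits known for purely random shifts across several sites.

\subsection{Accuracy of the Gaussian Approximation}

Write $\gamma(f)=P|f-Pf|^3/\Var_P(f)^{3/2}$, with $\gamma(f)=0$ for constant $f$.

\begin{theorem}[Berry--Esseen bound]\label{thm:be}
Let $P|\psi|^3<\infty$, $\sigma^2=\Var_P(\psi)>0$, $\sigma_M^2=\Var_P(\psi_M)$ and $s^2=\nu\sigma^2+\|a\|_2^2\sigma_M^2$. There is an absolute constant $C$ such that, for all $M,n_P,n_Q$ and all exchangeable weights,
\begin{equation}\label{eq:be}
\sup_x\Big|\PP\big((\hat Q-\hat P)\psi\le xs\mid\cA\big)-\Phi(x)\Big|
\le C\bigg\{\gamma(\psi)\Big(\sqrt\nu+\sum_mq_m^{3/2}\Big)+\gamma(\psi_M)\frac{\sigma_M^3\|a\|_3^3}{s^3}\bigg\}.
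\end{equation}
For i.i.d.\ weights with $\EE W^3<\infty$, put $\tilde s^2=\nu\sigma^2+\delta_M^2\sigma_M^2$. Then, with $C_W$ depending only on the law of $W$,
\begin{equation}\label{eq:beiid}
\sup_x\Big|\PP\big((\hat Q-\hat P)\psi\le x\tilde s\big)-\Phi(x)\Big|\le C_W\,\frac{\gamma(\psi)+\gamma(\psi_M)}{\sqrt{\min(n_P,n_Q,M)}} .
\end{equation}
\end{theorem}

The variance uses $\psi_M$ in place of $\bar\psi$ because the model assumes no rate for $\psi_M\to\bar\psi$. The factor $\gamma(\psi_M)$ is bounded in $M$ whenever $\Var_P(\bar\psi)>0$.

The exponent in \eqref{eq:beiid} cannot be improved for any $W$. Take $n_P=n_Q=M$ and let $\psi$ be a nonconstant indicator function of $Z$. The standardized statistic then lives on a lattice with span of order $M^{-1/2}$, so the left side is at least of that order.

\section{Effect Generalization by Exploiting Uniformity}

\subsection{Constructing Prediction Bands}

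Suppose only the covariates $X\in\mathbb R^L$ are observed at the target site, and that they have a finite, nonsingular covariance matrix $\Sigma$ under $P$. We want to predict $\hat Q\phi$ for all $\phi$ in a class $\cF$ with a square-integrable envelope. For instance, if the treatment probability is $p$, the functions
\[
\phi_y=\Big(\frac Tp-\frac{1-T}{1-p}\Big)\ind\{Y\le y\},\qquad y\in\mathbb Q,
\]
form a uniform entropy class and describe the effect on the whole outcome distribution.

Let $\beta_\phi=\Sigma^{-1}\Cov_P(X,\phi)$ and $r_\phi=\phi-\beta_\phi^\top X$, and assume that some $r_\phi$ is nonconstant. With $\hat\Sigma$ and $\hat\beta_\phi$ the sample versions computed from the source data, set
\[
\hat\Delta=(\hat Q-\hat P)X,\qquad \hat t_X=\big(\hat\Delta^\top\hat\Sigma^{-1}\hat\Delta/L\big)^{1/2},\qquad\hat\theta(\phi)=\hat P\phi+\hat\beta_\phi^\top\hat\Delta .
\]
Here $\hat t_X$ is the whitened form of the stabilized covariate shift measure of \citet{JER}. For $\alpha\in(0,1)$, let $c_\alpha$ be the $(1-\alpha)$-quantile of $\sup_\phi|\GG r_\phi|/(\chi_L^2/L)^{1/2}$, with independent numerator and denominator. Given any consistent estimate $\hat c$ of $c_\alpha$, our band is
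\[
\hat C(\phi)=\big[\hat\theta(\phi)-\hat c\,\hat t_X,\ \hat\theta(\phi)+\hat c\,\hat t_X\big].
\]
The constant $c_\alpha$ depends on $P$ alone, so the ordinary bootstrap of the source sample can be used \citep{GZ90}. For a single $\phi$ it equals $\mathrm{sd}_P(r_\phi)$ times the Student quantile $t_{L,1-\alpha/2}$, in line with \citet{JR22,JR24}.

\subsection{Coverage}

\begin{theorem}\label{thm:band}
Suppose that \eqref{S1} holds and $\cF$ is a uniform entropy class, or that \eqref{S1} and \eqref{S2} hold and $\cF$ is Donsker. Then
\[
\liminf_{M\to\infty}\PP\big(\hat Q\phi\in\hat C(\phi)\text{ for all }\phi\in\cF\big)\ge1-\alpha .
\]
Conversely, for every $L$ there are covariates and a single outcome $\phi$, all functions of $Z$, for which this limit inferior is strictly below $1-\alpha$ whenever \eqref{S1} fails.
\end{theorem}

So \eqref{S1} is also the exact condition under which this calibration is valid for all covariates and outcomes.

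\section{Discussion}

The distributional CLT depends on the shape of the realized shift. Independence of the weights, a lower bound on them, and a balance between sample size and the number of cells can all be dropped. What is needed is that no cell dominates and, for uniformity over all Donsker classes, that the shift is not spread over too many scales.

Two questions seem worth pursuing. The first is whether similar criteria hold when a systematic covariate shift accompanies the random one, as in \citet{JR26}. The second is how to calibrate when \eqref{S1} fails. Theorem~\ref{thm:general} suggests using functions of the covariates whose whole distribution, and not only whose variance, matches that of the residual.

\appendix
\section{Technical details and proofs}\label{app}

\subsection{Preliminaries}

Throughout, $C$ denotes an absolute constant. When we condition on $\cA$, we treat $q$ as deterministic and give mass $q_j$ to the cell $C_{\pi(j)}$, where $\pi$ is a uniform random permutation. Exchangeability justifies this. The law of $Z$ is atomless, since it has partitions of mass $1/M$ for every $M$. Hence functions of $Z$ can be given any prescribed joint law on a Euclidean space.

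Let $\rho(f,g)=\mathrm{sd}_P(f-g)$ and $\cF_\eta=\{f-g: f,g\in\cF^\circ,\ \rho(f,g)<\eta\}$. A sequence of processes $\xi_n$ is \emph{equicontinuous} if $\lim_{\eta\to0}\limsup_n\PP(\|\xi_n\|_{\cF_\eta}>\epsilon)=0$ for all $\epsilon>0$. We use three facts from \citet{VW}.
\begin{enumerate}
\item[(F1)] Total boundedness of $(\cF,\rho)$, equicontinuity and convergence of marginals imply weak convergence in $\ell^\infty(\cF)$ to a tight limit. Conversely, convergence to a tight centered Gaussian limit implies the first two properties for the standard deviation semimetric of the limit (Section 1.5).
\item[(F2)] For a Donsker class, $\sup_n\EE\|\GG_n\|_\cF<\infty$ and $\lim_{\eta\to0}\limsup_n\EE\|\GG_n\|_{\cF_\eta}=0$ (Lemma 2.3.11 and Corollary 2.3.12).
\item[(F3)] Uniform entropy classes are Donsker (Theorem 2.5.2). If $\cF$ is Donsker and $\cF^\circ$ has a square-integrable envelope, then $n^{-1/2}\EE\sup_{g\in\cF_\eta}|\GG_ng^2|\to0$ for each $\eta$ (Lemma 2.10.14).
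\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:general}}

Condition on $\cA$. It suffices to show that the distance tends to zero along an arbitrary sequence of deterministic weight arrays. Passing to a subsequence, we may assume that each $\|a^{(k)}\|_2$ converges. If $e_1,\dots,e_M$ are exchangeable random vectors and $\sum_ja_j=0$, then
\begin{equation}\label{eq:exch}
\EE\Big|\sum_ja_je_j\Big|^2=\|a\|_2^2\big(\EE|e_1|^2-\EE\langle e_1,e_2\rangle\big)\le2\|a\|_2^2\,\EE|e_1|^2 .
\end{equation}

\paragraph{Sampling terms.}
Note that $\EE Q_kh=Ph$ for $h\in L^1(P)$. If $\|a^{(k)}\|_2$ has a positive limit, then $\tau$ is bounded below. The $k$th sampling term on either side then has second moment $O(1/n_k)$ and is negligible.

If $\|a^{(k)}\|_2\to0$, then \eqref{eq:exch} gives $\EE|Q_kh-Ph|\to0$ for bounded $h$. By truncation this extends to $h\in L^1(P)$. Hence $\Var_{Q_k}(\psi)\to\Var_P(\psi)$ in probability. Also $Q_k[|\psi|^2\ind\{|\psi|>\epsilon\sqrt{n_k}\}]\to0$ in mean. By the Lindeberg--Feller theorem, the law of $\sqrt{n_k}(\hat Q_k-Q_k)\psi$ given $\pi$ converges weakly, in probability, to that of $\GG\psi$.

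Given $\pi$, the samples are independent and the shift terms are constant. Since $\tau\sqrt{n_k}\ge1$, we may replace the sampling terms one at a time by their Gaussian counterparts, at a total cost of $o(1)$.

\paragraph{Shift terms.}
Let $\mu$ be the law of $\bar\psi$. Let $\mu_M$ and $\hat\mu_M$ be the empirical laws of $(P_m\psi)_{m\le M}$ and $(\bar\psi(Z_m))_{m\le M}$, and let $\mathsf W_2$ be the quadratic Wasserstein distance. Since $\mu_M$ is the law of $\psi_M$, we have $\mathsf W_2(\mu_M,\mu)\to0$. By the law of large numbers, $\mathsf W_2^2(\hat\mu_M,\mu)\to0$ almost surely. The convergence also holds in mean, by the uniformly integrable bound $2\int|x|^2d(\hat\mu_M+\mu)$.

Let $\varsigma$ be a permutation minimizing $\sum_m|P_m\psi-\bar\psi(Z_{\varsigma(m)})|^2$. Take $\pi$ independent of $(Z_m)$, and put $Z_j'=Z_{\varsigma(\pi(j))}$. Given $(Z_m)$, the permutation $\varsigma\circ\pi$ is uniform, so the $Z_j'$ are again i.i.d.\ draws of $Z$. The vectors $e_j=P_{\pi(j)}\psi-\bar\psi(Z'_j)$ are exchangeable, with $\EE|e_1|^2=\EE \mathsf W_2^2(\mu_M,\hat\mu_M)\to0$. By \eqref{eq:exch},
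\[
\tau^{-2}\,\EE\Big|(Q_k-P)\psi-\sum_ja_j^{(k)}\bar\psi(Z_j')\Big|^2\le2\EE|e_1|^2\to0
\]
for every $k$ under the same coupling. \qed

\subsection{A maximal inequality}

The first lemma is an elementary relative of Theorem 4 of \citet{Hoef}. We claim no novelty for it and include a proof for completeness.

\begin{lemma}\label{lem:compare}
Let $x_{jm}$, $j,m\le M$, be vectors in a normed space. If $\pi$ is a uniform permutation and $J_1,\dots,J_M$ are i.i.d.\ uniform on $\{1,\dots,M\}$, then $\EE\|\sum_jx_{j\pi(j)}\|\le3\,\EE\|\sum_jx_{jJ_j}\|$.
\end{lemma}

\begin{proof}
Given $J$, choose $\pi$ uniformly among the permutations that agree with $J$ in as many places as possible. The number of agreements is the number of distinct values of $J$. Its mean is $Mp$, where $p=1-(1-1/M)^M$. The law of $(J,\pi)$ is invariant under relabeling the positions and under relabeling the values. Therefore $\pi$ is uniform, and $\PP(J_j=m\mid\pi)$ equals $p$ if $m=\pi(j)$ and $(1-p)/(M-1)$ otherwise. With $S=\sum_jx_{jJ_j}$ and $b=(1-1/M)^{M-1}\le1/2$, this gives
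\[
\EE[S\mid\pi]=(1-b)\sum_jx_{j\pi(j)}+b\,\EE S .
\]
Jensen's inequality yields the claim with the constant $(1+b)/(1-b)\le3$.
\end{proof}

\begin{lemma}\label{lem:binom}
Let $N_j\sim\mathrm{Bin}(n,p_j)$ with $\sum_jp_j\le1$ and arbitrary dependence. Let $\|\cdot\|_*$ be $\|\cdot\|_2$ or $\|\cdot\|_{2,1}$. Then
\[
\EE\|N\|_*\le6n\|p\|_*+6\sqrt n,\qquad\EE\|N\|_\infty\le6n\|p\|_\infty+2+\log_2(6n).
\]
\end{lemma}

\begin{proof}
We have $N_j\le6np_j+H_j$ with $H_j=N_j\ind\{N_j>6np_j\}$. For an integer $k\ge1$, let $k'$ be the least integer that is at least $k$ and exceeds $6np_j$. Then
\[
\PP(H_j\ge k)=\PP(N_j\ge k')\le(enp_j/k')^{k'}\le enp_j\,2^{1-k'}\le6np_j2^{-k}.
\]
Thus $\EE\#\{j:H_j\ge k\}\le6n2^{-k}$. By \eqref{eq:lorentz} and Jensen's inequality, $\EE\|H\|_*\le\sum_{k\ge1}(6n2^{-k})^{1/2}\le6\sqrt n$. Similarly, $\EE\|H\|_\infty\le\sum_{k\ge1}\min(1,6n2^{-k})\le2+\log_2(6n)$.
\end{proof}

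For a class $\cG$ of $P$-centered functions and a finite vector $w\ge0$, define
\[
R(w;\cG)=\EE\sup_{g\in\cG}\Big|\sum_jw_jg(D_j)\Big|,\qquad D_j\text{ i.i.d.\ from }P .
\]

\begin{lemma}\label{lem:max}
Suppose $R(w;\cG)\le A\|w\|_\infty+B\|w\|_*$ for all $w\ge0$. Then
\[
\EE\big[\|\SM\|_\cG\mid\cA\big]\le CA\Big(\frac{\|a\|_\infty}\tau+\nu^{1/4}\Big)+CB\Big(\frac{\|a\|_*}\tau+1\Big).
\]
\end{lemma}

\begin{proof}
Condition on $\cA$ and put $n=n_Q$. Independently of $\pi$, draw i.i.d.\ pairs of labels $(I_i,I_i')$, $i\le n$, from a maximal coupling of the uniform law and $q$. With $a^\pm$ the positive and negative parts of $a$,
\[
\PP(I_i=j\ne I_i')=a_j^-,\qquad\PP(I_i\ne I_i'=j)=a_j^+ .
\]
Given $\pi$ and the labels, draw $D_i\sim P_{\pi(I_i)}$ independently. Set $D_i'=D_i$ if $I_i=I_i'$, and otherwise draw $D_i'\sim P_{\pi(I_i')}$ afresh. Given $\pi$, the $D_i$ are i.i.d.\ from $P$ and the $D_i'$ are i.i.d.\ from $Q$. Moreover,
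\[
\sum_ig(D_i')=\sum_ig(D_i)+\Xi^+(g)-\Xi^-(g),
\]
where $\Xi^+$ and $\Xi^-$ sum $g(D_i')$ and $g(D_i)$, respectively, over the $i$ with $I_i\neq I_i'$.

Let $N_j^\pm\sim\mathrm{Bin}(n,a_j^\pm)$ count the terms of $\Xi^\pm$ with label $j$. Given the labels, $\Xi^\pm$ has the law of $\sum_jx_{j\pi(j)}$, where $x_{jm}\in\ell^\infty(\cG)$ sums the evaluations at $N_j^\pm$ independent draws from $P_m$. The entries $x_{jm}$ are independent of each other and of $\pi$. Apply Lemma~\ref{lem:compare} conditionally on this array.

In the resulting sum $\sum_jx_{jJ_j}$, the groups of draws are independent across $j$, and each draw has marginal law $P$. Pick one draw $D_j^*$ uniformly from each nonempty group. The sum is the conditional mean of $\sum_jN_j^\pm g(D_j^*)$ over these picks, and the $D_j^*$ are i.i.d.\ from $P$. Jensen's inequality and Lemma~\ref{lem:binom} give
\[
\frac1n\EE\|\Xi^\pm\|_\cG\le\frac3n\,\EE R(N^\pm;\cG)\le CA\big(\|a\|_\infty+n^{-3/4}\big)+CB\big(\|a\|_*+n^{-1/2}\big).
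\]
The i.i.d.\ term $n^{-1}\sum_ig(D_i)$ and the source mean $\hat Pg$ contribute at most $A\nu+2B\sqrt\nu$ together. Divide by $\tau\ge\sqrt\nu$.
\end{proof}

\begin{lemma}\label{lem:R}
Let $\epsilon>0$.
\begin{enumerate}[(a)]
\item If $\cF$ is Donsker, there are $\eta>0$ and $A,B<\infty$ such that, for all $w\ge0$, $R(w;\cF^\circ)\le B\|w\|_{2,1}$ and $R(w;\cF_\eta)\le A\|w\|_\infty+\epsilon\|w\|_{2,1}$.
\item If $\cF$ is a uniform entropy class, there are $\eta>0$ and $A<\infty$ such that, for all $w\ge0$, $R(w;\cF_\eta)\le A\|w\|_\infty+\epsilon\|w\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ind_k$ be the vector of $k$ ones, and put $k(t)=\#\{j:w_j>t\}$. Writing $w_j=\int_0^\infty\ind\{w_j>t\}\,dt$ gives
\begin{equation}\label{eq:layer}
R(w;\cG)\le\int_0^{\|w\|_\infty}R(\ind_{k(t)};\cG)\,dt .
\end{equation}

(a) By (F2), there are $\eta,A,B$ with $R(\ind_k;\cF^\circ)\le B\sqrt k$ and $R(\ind_k;\cF_\eta)\le A+\epsilon\sqrt k$ for all $k$. The constant $A$ absorbs the finitely many small $k$. Now use \eqref{eq:layer}.

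(b) We may assume $\|w\|_2=1$. Put $u^2=\sup_{g\in\cF_\eta}\sum_jw_j^2g(D_j)^2$ and $v^2=\sum_jw_j^2F(D_j)^2$. Symmetrization and Dudley's bound for sub-Gaussian processes \citep[Corollary 2.2.8]{VW} give $R(w;\cF_\eta)\le C\,\EE[v\cJ(u/v)]$. The function $\cJ$ is concave and increasing with $\cJ(0)=0$. Hence $(u,v)\mapsto v\cJ(u/v)$ is concave and nondecreasing in each argument. With $\|F\|=(PF^2)^{1/2}$, Jensen's inequality yields
\[
R(w;\cF_\eta)\le C\|F\|\,\cJ\big((\EE u^2)^{1/2}/\|F\|\big).
\]
Choose $\eta$ with $C\|F\|\cJ(\sqrt3\,\eta/\|F\|)\le\epsilon$. By (F3), the family $\cG=\{g^2-Pg^2:g\in\cF_\eta\}$ satisfies $R(\ind_k;\cG)\le A'+\eta^2k$ for some $A'>0$ and all $k$. Applying \eqref{eq:layer} to $(w_j^2)$ gives $\EE u^2\le2\eta^2+A'\|w\|_\infty^2$. So $R(w;\cF_\eta)\le\epsilon$ if $\|w\|_\infty\le w_0:=\eta/\sqrt{A'}$. Otherwise $\EE u^2\le4\|F\|^2$ gives $R(w;\cF_\eta)\le A\|w\|_\infty$ with $A=C\|F\|\cJ(2)/w_0$.
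\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For two samples, Theorem~\ref{thm:general} says that the conditional law of $\SM\psi$ is within $o(1)$ of that of
\begin{equation}\label{eq:L}
\mathbb L_M\psi=\tau^{-1}\Big(\sqrt\nu\,\GG\psi+\sum_ma_m\{\bar\psi(Z_m)-P\psi\}\Big).
\end{equation}

\paragraph{Sufficiency.}
Under \eqref{S1}, choose $\zeta_M\to0$ such that $\cE_M=\{\|a\|_\infty\le\zeta_M\tau\}$ has probability tending to one. Along any deterministic weights in $\cE_M$, the summands in \eqref{eq:L} satisfy Lindeberg's condition. So, uniformly on $\cE_M$, the conditional law of $\SM\psi$ is within $o(1)$ of
\[
\cN\big(0,(1-\lambda_M)\Var_P(\psi)+\lambda_M\Var_P(\bar\psi)\big).
\]
Since $\lambda_M$ is $\cA$-measurable, the CLT over finite classes follows.

For a uniform entropy class, Lemmas~\ref{lem:max} and~\ref{lem:R}(b) show that for each $\epsilon>0$ there is an $\eta$ with $\EE[\|\SM\|_{\cF_\eta}\mid\cA]\le o(1)+2C\epsilon$ on $\cE_M$. For a Donsker class, Lemma~\ref{lem:R}(a) gives the bound $o(1)+C\epsilon(b+1)$ on $\cE_M\cap\{\|a\|_{2,1}\le b\tau\}$. Under \eqref{S2}, we first take $b$ large and then $\epsilon$ small. In both cases Markov's inequality shows that $\SM$ is equicontinuous. Both kinds of class are totally bounded, so (F1) applies, with $\lambda_M$ treated as one further coordinate. This proves sufficiency in (i) and (iii).

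For (ii), apply Lemma~\ref{lem:max} to $\cF^\circ$ with $A=0$, using Lemma~\ref{lem:R}(a).

\paragraph{Necessity of \eqref{S1}.}
Let $\psi$ be a function of $Z$ taking the values $\pm1$ with equal probability. The variance in \eqref{eq:cov} is then one for every $\lambda$. So the CLT over $\{\psi\}$ implies $\mathbb L_M\psi\stackrel d\to\cN(0,1)$. Since $\EE e^{t\mathbb L_M\psi}\le e^{t^2/2}$ for all real $t$, all moments converge. But $\EE(\mathbb L_M\psi)^4=3-2\,\EE\|a/\tau\|_4^4$. Hence $\EE\|a/\tau\|_4^4\to0$, which implies \eqref{S1}.

\paragraph{Necessity of \eqref{S2}.}
Put $c_j=\sqrt j-\sqrt{j-1}$. Let $\cH_M$ be the finite class of functions $\sum_m\pm c_{\varsigma(m)}\ind_{C_m}$, over all signs and all permutations $\varsigma$. These are bounded by one. By \eqref{eq:lorentz}, every signed measure $\mu$ satisfies $\|\mu\|_{\cH_M}=\|(\mu(C_m))_m\|_{2,1}$. We claim that
\begin{equation}\label{eq:13}
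\EE\|\GG_n\|_{\cH_M}\le13\qquad\text{for all $n$ and $M$}.
\end{equation}
The left side is $n^{-1/2}\EE\|N-r\ind_M\|_{2,1}$, where $r=n/M$ and $N_m\sim\mathrm{Bin}(n,1/M)$. If $r\le1$, Lemma~\ref{lem:binom} bounds this expectation by $7n/\sqrt M+6\sqrt n\le13\sqrt n$. If $r>1$, then $\EE(N_m-r)^4\le4r^2$, and \eqref{eq:lorentz} bounds it by $\sqrt M\int_0^\infty\min(1,2r/t^2)\,dt=\sqrt{8n}$. This proves \eqref{eq:13}.

If \eqref{S2} fails, there are $\epsilon>0$ and $M_k\uparrow\infty$ such that $\PP(\|a\|_{2,1}>4^k\tau)\ge\epsilon$ when $M=M_k$. Define
\[
\cF=\bigcup_{k\ge1}2^{-k}\cH_{M_k}.
\]
The first $k_0$ blocks form a finite class. By \eqref{eq:13}, the supremum of $|\GG_n|$ over the remaining blocks has mean at most $13\cdot2^{-k_0}$ for all $n$. Thus $\GG_n$ is asymptotically tight \citep[Theorem 1.5.6]{VW}, and $\cF$ is Donsker.

For $M=M_k$, choose $h\in\cH_M$, as a function of $Q$ only, with $(Q-P)h=\|a\|_{2,1}$. Given $Q$, the variable $\SM h$ has mean $\|a\|_{2,1}/\tau$ and variance at most $\nu/\tau^2\le1$. By Chebyshev's inequality,
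\[
\PP\big(\|\SM\|_\cF\ge2^{-k}(4^k-2)\big)\ge3\epsilon/4 .
\]
So $\|\SM\|_\cF$ is not bounded in probability along any subsequence of $(M_k)$. This proves that \eqref{S2} is necessary in (ii) and (iii). \qed

\subsection{Proof of Corollary~\ref{cor:iid}}

Write $\bW=(W_1,\dots,W_M)$, and let bars denote averages over $m$. Almost surely, $\bar W^2/\overline{W^2}$ has a limit below one. This is clear if $\EE W^2<\infty$. Otherwise the limit is zero, because $\bar W\le x+(\overline{W^2}\cdot\overline{\ind\{W>x\}})^{1/2}$ for every $x$. Now
\[
a=\frac{\bW-\bar W\ind_M}{M\bar W},\qquad\|\bW-\bar W\ind_M\|_2^2=\|\bW\|_2^2\Big(1-\frac{\bar W^2}{\overline{W^2}}\Big),\qquad\|\bar W\ind_M\|_{2,1}=\sqrt M\,\bar W\le\|\bW\|_2 .
\]
Since $\tau\ge\|a\|_2$, conditions \eqref{S1} and \eqref{S2} follow, respectively, from
\begin{equation}\label{eq:W}
\|\bW\|_\infty/\|\bW\|_2=o_\PP(1)\qquad\text{and}\qquad\|\bW\|_{2,1}/\|\bW\|_2=O_\PP(1).
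\end{equation}
Also, $M\|a\|_2^2=\overline{W^2}/\bar W^2-1$ is eventually bounded away from zero. So if $\nu=O(1/M)$, then $\tau/\|a\|_2=O_\PP(1)$ and both implications are equivalences.

\paragraph{Parts (a) and (b).}
For i.i.d.\ positive variables $V_m$, \citet{OB} shows that $\max_mV_m/\sum_mV_m\to0$ in probability if and only if $\EE[V\ind\{V\le x\}]$ is slowly varying. Taking $V=W^2$ settles the statements about \eqref{S1}.

Put $k(t)=\#\{m:W_m>t\}$, so that $\|\bW\|_{2,1}=\int_0^\infty\sqrt{k(t)}\,dt$. If $I(W)<\infty$, then $\EE W^2<\infty$ and $\EE\|\bW\|_{2,1}\le\sqrt M\,I(W)$. Both parts of \eqref{eq:W} follow.

It remains to show that the second part of \eqref{eq:W} fails if $\ell$ is slowly varying and $I(W)=\infty$. If $\EE W^2<\infty$, Fatou's lemma gives $\|\bW\|_{2,1}/\sqrt M\to\infty$ almost surely, which suffices. Suppose $\EE W^2=\infty$. By the theory of relative stability \citep[Sections 8.1 and 8.8]{BGT}, $t^2\PP(W>t)=o(\ell(t))$, and there are $b_M\to\infty$ with $M\ell(b_M)\sim b_M^2$ and $\|\bW\|_2/b_M\to1$ in probability. The inequality of \citet{Dan} states that
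\begin{equation}\label{eq:daniels}
\PP\big(k(t)>xM\PP(W>t)\text{ for some }t\big)\le1/x\qquad(x\ge1).
\end{equation}
With probability tending to one, $k(b_M)=0$. Since $\ell$ increases to infinity,
\[
\sup_tt^2k(t)=O_\PP\Big(M\sup_{t\le b_M}t^2\PP(W>t)\Big)=o_\PP(b_M^2).
\]
Finally, $\|\bW\|_2^2=\int_0^\infty2tk(t)\,dt\le2\|\bW\|_{2,1}\sup_tt\sqrt{k(t)}$. Hence $\|\bW\|_{2,1}/\|\bW\|_2\to\infty$ in probability.

\paragraph{Part (c).}
Let $S(t)=\PP(W>t)$ and $w^*=\|\bW\|_\infty$. Then $w^*\to\infty$ and $MS(w^*)=O_\PP(1)$. Karamata's theorem gives $\int_0^x\sqrt{S(t)}\,dt=O(x\sqrt{S(x)})$. By \eqref{eq:daniels}, $\|\bW\|_{2,1}=O_\PP(w^*\sqrt{MS(w^*)})=O_\PP(\|\bW\|_2)$.

\paragraph{Part (d).}
Sufficiency follows from (a) and Theorem~\ref{thm:main}. For the converse, note that $M\tau^2$ has a finite positive limit and that $\lambda_M$ tends to a constant $\lambda<1$. The limit $\HH$ is therefore Gaussian, with semimetric between $\sqrt{1-\lambda}\,\rho$ and $\rho$. By (F1), $\cF$ is totally bounded and $\sqrt M(\hat Q-\hat P)$ is equicontinuous. The same holds for an independent second source sample $\hat P'$. Subtracting shows that $\sqrt M(\hat P-\hat P')$ is equicontinuous.

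Every large $n$ satisfies $n\le n_P\le2n$ for some $M$. L\'evy's maximal inequality for symmetric sums then shows that $\GG_n-\GG_n'$ is equicontinuous along all $n$, where $\GG_n'$ is an independent copy. Conditioning on $\GG_n$ and applying Chebyshev's inequality to $\GG_n'$ gives
\[
(1-\eta^2/\epsilon^2)\,\PP(\|\GG_n\|_{\cF_\eta}>2\epsilon)\le\PP(\|\GG_n-\GG_n'\|_{\cF_\eta}>\epsilon).
\]
So $\GG_n$ is equicontinuous, and $\cF$ is Donsker by (F1). \qed

\subsection{Proof of Theorem~\ref{thm:be}}

We use Theorem 1.1 of \citet{CF15}. Let $(\xi_{jm})$ be an $M\times M$ array of independent variables whose matrix of means has zero row and column sums, and let $\pi$ be an independent uniform permutation. Then $\sum_j\xi_{j\pi(j)}$ has variance
\[
V=\frac1M\sum_{j,m}\Var(\xi_{jm})+\frac1{M-1}\sum_{j,m}(\EE\xi_{jm})^2,
\]
and its Kolmogorov distance from $\cN(0,V)$ is at most $451\,\Gamma/V^{3/2}$, where $\Gamma=M^{-1}\sum_{j,m}\EE|\xi_{jm}|^3$.

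We also use that every positive random variable $\Theta$ and every $p\in[1,2]$ satisfy
\begin{equation}\label{eq:mix}
\sup_x\big|\EE\Phi(x/\sqrt\Theta)-\Phi(x)\big|\le C\big(|\EE\Theta-1|+\EE|\Theta-1|^p\big).
\end{equation}
Indeed, $h_x(v)=\Phi(x/\sqrt v)$ is bounded, and its first two derivatives are bounded on $v\ge1/2$ uniformly in $x$. Its first-order Taylor remainder at $1$ is thus at most $C\min(|v-1|,|v-1|^2)$.

\paragraph{Reduction to an array.}
Condition on $\cA$ and assume $P\psi=0$. Write $n=n_Q$ and $\kappa=\sum_jq_j^{3/2}\ge M^{-1/2}$. Let $\varepsilon$ be the expression in braces in \eqref{eq:be}. Since $\gamma(\psi)\ge1$, we have $\varepsilon\ge\sqrt\nu+\kappa$. By the classical Berry--Esseen theorem, replacing $\hat P\psi$ by an independent $\cN(0,\sigma^2/n_P)$ variable costs at most $C\varepsilon$.

Let $N_j$ count the target observations in $C_{\pi(j)}$. Then $N$ is multinomial with parameters $(n,q)$ and independent of $\pi$. Put $u_j=N_j/n-1/M$. Given $N$, the modified statistic has the law of $\sum_j\xi_{j\pi(j)}$, where
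\[
\xi_{jm}=u_jP_m\psi+\frac1n\sum_{i\le N_j}\{\psi(D_{jmi})-P_m\psi\}+G_{jm},
\]
with independent $D_{jmi}\sim P_m$ and $G_{jm}\sim\cN(0,\sigma^2/(Mn_P))$. The means have zero row and column sums, and
\[
V=\frac{\sigma^2}{n_P}+\frac{\sigma^2-\sigma_M^2}n+\frac M{M-1}\sigma_M^2\|u\|_2^2 .
\]

\paragraph{Third moments.}
By the Marcinkiewicz--Zygmund inequality,
\[
\Gamma\le C\Big(\|u\|_3^3\,P|\psi_M|^3+n^{-3}P|\psi|^3\sum_jN_j^{3/2}+M^{-1/2}s^3\Big).
\]
By Cauchy--Schwarz, both $\EE N_j^{3/2}$ and $\EE|N_j-nq_j|^3$ are at most $2\{nq_j+(nq_j)^{3/2}\}$. Also $P|\psi_M|^3\le P|\psi|^3$ and $\sigma^2/n\le s^2$. Since $u_j=a_j+(N_j-nq_j)/n$, it follows that $\EE\Gamma\le C\varepsilon s^3$.

\paragraph{Fluctuation of the variance.}
We have $\EE\|u\|_2^2=\|a\|_2^2+(1-1/M-\|a\|_2^2)/n$. Hence
\[
\EE V=\nu\sigma^2+\frac M{M-1}\Big(1-\frac1n\Big)\|a\|_2^2\sigma_M^2,\qquad\Big|\frac{\EE V}{s^2}-1\Big|\le\max\Big(\frac1n,\frac1{M-1}\Big)\le\min(1,2\varepsilon).
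\]
Write $u=a+n^{-1}\sum_{i\le n}y_i$, where the $y_i$ are i.i.d.\ centered indicator vectors with covariance $\mathrm{diag}(q)-qq^\top$. They satisfy
\[
\Var\langle a,y_1\rangle\le\sum_jq_ja_j^2,\qquad\Var(\|y_1\|_2^2)\le4\|q\|_3^3\le4\kappa,\qquad\EE\langle y_1,y_2\rangle^2\le\|q\|_2^2\le\kappa .
\]
Since $\Var(\|\sum_iy_i\|_2^2)=n\Var(\|y_1\|_2^2)+2n(n-1)\EE\langle y_1,y_2\rangle^2$, we obtain
\[
\Var(\|u\|_2^2)\le\frac8n\sum_jq_ja_j^2+\frac{12\kappa}{n^2}.
\]
Use $\sigma_M^2/n\le s^2$, H\"older's inequality, and $xy^2\le x^3+y^3$ for $x,y\ge0$. This gives
\[
\frac{\Var(V)}{s^4}\le C\Big(\|q\|_3\frac{\sigma_M^2\|a\|_3^2}{s^2}+\kappa\Big)\le C\Big(\frac{\sigma_M^3\|a\|_3^3}{s^3}+2\kappa\Big)\le C\varepsilon .
\]
Therefore $\EE(V/s^2-1)^2\le C\varepsilon$ and $\PP(V<s^2/2)\le C\varepsilon$. On the event $V\ge s^2/2$, apply the bound of Chen and Fang given $N$. Averaging over $N$, the distribution function at $xs$ is within $C\varepsilon$ of $\EE\Phi(xs/\sqrt V)$. Now \eqref{eq:mix} with $p=2$ proves \eqref{eq:be}.

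\paragraph{I.i.d.\ weights.}
Normalize $\EE W=1$, and put $v=\Var(W)$ and $V_0=M^{-1}\sum_m(W_m-1)^2$. We may condition on the unordered $W_m$ in place of $\cA$, as this gives the same conditional law. The von Bahr--Esseen inequality gives $\EE|V_0-v|^{3/2}\le C_WM^{-1/2}$. So the event
\[
\cE=\big\{V_0\ge v/2,\ |\bar W-1|\le\tfrac12\min(1,\sqrt v)\big\}
\]
fails with probability at most $C_WM^{-1/2}$. Since $M\|a\|_2^2=\{V_0-(\bar W-1)^2\}/\bar W^2$, on $\cE$ we have
\[
q_m\le2W_m/M,\qquad M\|a\|_2^2\ge v/9,\qquad\big|\log(M\|a\|_2^2/V_0)\big|\le C_W|\bar W-1| .
\]
The first two bounds, with $\sigma_M/s\le1/\|a\|_2$, show that $\EE[\varepsilon\ind_\cE]$ is at most the right side of \eqref{eq:beiid}. It remains to compare $\EE h_x(s^2/\tilde s^2)$ with $\Phi(x)$.

Put $s_0^2=\nu\sigma^2+V_0\sigma_M^2/M$. Since $|th_x'(t)|\le1$, the third bound lets us replace $s^2$ by $s_0^2$ at a cost of $C_WM^{-1/2}$. Finally, $\EE s_0^2=\tilde s^2$ and $|s_0^2/\tilde s^2-1|\le|V_0/v-1|$. So \eqref{eq:mix} with $p=3/2$ completes the proof. \qed

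\subsection{Proof of Theorem~\ref{thm:band}}

\paragraph{Validity.}
By Cauchy--Schwarz and (F3), $\sup_{g\in\cF_\eta}|\hat P(gX_l)|\le\eta(PX_l^2)^{1/2}+o_\PP(1)$ for each covariate $X_l$. Together with total boundedness and the law of large numbers, this gives $\sup_\phi|\hat\beta_\phi-\beta_\phi|=o_\PP(1)$. Also $\sup_\phi|\beta_\phi|<\infty$. Theorem~\ref{thm:main} applies to $\cF\cup\{X_1,\dots,X_L\}$. Hence, uniformly in $\phi$,
\[
\{\hat Q\phi-\hat\theta(\phi)\}/\tau=\SM r_\phi+o_\PP(1),\qquad L\hat t_X^2/\tau^2=(\SM X)^\top\Sigma^{-1}\SM X+o_\PP(1).
\]
Take any subsequence along which $\lambda_M$ converges in distribution, and condition on $\lambda$ in the limit. Since $X$ is a function of $Z$, we have $\Cov_P(\bar r_\phi,X)=\Cov_P(r_\phi,X)=0$. By \eqref{eq:cov}, $\HH X\sim\cN(0,\Sigma)$ is independent of $(\HH r_\phi)_\phi$. The coverage therefore tends to
\[
\PP\Big(\sup_\phi|\HH r_\phi|\le c_\alpha(\chi^2_L/L)^{1/2}\Big),
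\]
with an independent $\chi_L^2$. The boundary of this event has probability zero because $c_\alpha>0$.

The covariance of $\GG$ exceeds \eqref{eq:cov} by the positive semidefinite kernel $\lambda\Cov_P(f-\bar f,g-\bar g)$. By Anderson's inequality, decreasing the covariance of a centered Gaussian vector cannot decrease the probability of a symmetric convex set. Apply this to finite subsets of $\cF$ and pass to the limit. The displayed probability is then at least its value with $\GG$ in place of $\HH$, which is $1-\alpha$.

\paragraph{Converse.}
Choose independent functions of $Z$ with $\phi\sim\cN(0,1)$, $\xi\sim\cN(0,I_L)$ and $B\sim\mathrm{Bernoulli}(1/2)$. Take $\sqrt2B\xi$ as the covariate vector. Then $\Sigma=I_L$, $\beta_\phi=0$ and $c_\alpha=t_{L,1-\alpha/2}$. Apply \eqref{eq:L} to $\psi=(\phi,\sqrt2B\xi)$. Given $a$ and the variables $B_m=B(Z_m)$, the two components of $\mathbb L_M\psi$ are independent, with laws $\cN(0,1)$ and $\cN(0,\Lambda_MI_L)$, where
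\[
\Lambda_M=1+\sum_m(2B_m-1)a_m^2/\tau^2\in[0,2].
\]
We have $\EE\Lambda_M=1$ and $\Var(\Lambda_M)=\EE\|a/\tau\|_4^4$. If \eqref{S1} fails, then along some subsequence $\Lambda_M$ converges in distribution to a nonconstant $\Lambda$ with mean one. By Theorem~\ref{thm:general}, the coverage along this subsequence tends to $\EE\Psi(c_\alpha\sqrt\Lambda)$, where $\Psi$ is the distribution function of $|t_L|$. As $\Psi$ is concave and strictly increasing on $[0,\infty)$, the map $x\mapsto\Psi(c_\alpha\sqrt x)$ is strictly concave. Jensen's inequality gives $\EE\Psi(c_\alpha\sqrt\Lambda)<\Psi(c_\alpha)=1-\alpha$. \qed

\end{document}
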